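# The cost of discarding the coherent states in quantum Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen *et al.* proposed a quantum algorithm for Gaussian process regression that encodes $M$ training inputs as coherent states, traces these states out, and exponentiates the resulting density matrix $\rho=K/M$. This paper bounds how far any algorithm built on that partial trace can be improved, for the squared exponential kernel and a fixed noise variance. Estimating the predictive variance to error $1/20$ requires $\Omega(M^2/\log^5M)$ copies of $\rho$, even if the test covariance vector is known exactly and the input dimension and condition number are polylogarithmic. Conversely, $O(M^2)$ copies suffice for every data set. In the polylogarithmic regime, a nearly linear number of copies of the state before the partial trace suffices. We also consider algorithms that apply the encoding adaptively to arbitrary states and then discard the coherent states. For outputs bounded by one, they need $\Theta(M^2/\varepsilon^2)$ calls to estimate the mean to additive error $\varepsilon\le1$. For the variance they need at least $M^{3/2}$ calls, up to logarithmic factors.

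## I. INTRODUCTION

Gaussian process regression (GPR) predicts an output together with its uncertainty [1]. Both predictors involve the inverse of an $M\times M$ covariance matrix, which makes GPR a natural target for quantum linear algebra. Zhao *et al.* gave a quantum algorithm under the assumption that the kernel matrix $K$ can be accessed efficiently [2]. Chen *et al.* removed this assumption by encoding each input as a product of coherent states [3]. Tracing these states out of a superposition over the training set leaves $\rho=K/M$, to which they apply density matrix exponentiation [4]. They report a quadratic speedup when the input dimension $N$ and the condition number $\kappa$ of $K$ are polylogarithmic, subject to a condition on a postselection probability.

Several limitations are known. Lowe *et al.* showed that $\kappa=\Omega(M)$ for independent samples from a fixed distribution, which makes the published running time bounds large [5]. This does not restrict other algorithms or well-conditioned data. Kimmel *et al.* proved that density matrix exponentiation is optimal for simulating a general state [6], but a predictor is a single number and might be obtained without simulation. Gil-Fuster *et al.* determined the cost of evaluating a kernel model that has already been trained [7]. The closest result is due to Fanizza *et al.*, who proved that estimating the spectrum of an $M$-dimensional state requires $\Omega(M^{2-\gamma})$ copies for every $\gamma>0$ [8]. However, their hard states are built from Haar-random matrices. A Gaussian kernel state has positive entries and only $MN$ parameters, so one could still hope that about $MN$ copies suffice.

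In this paper we show that they do not. With $N$ and $\kappa$ polylogarithmic, one predictive variance requires $M^2$ copies of $\rho$ up to logarithmic factors, and this is optimal. We also obtain lower bounds for adaptive algorithms. The main argument reduces the problem to connectivity in a sparse random graph, following the classical information-percolation method of Polyanskiy and Wu [9] and of Abbe and Boix-Adserà [10]. The new ingredient is a conservation law that carries this method over to adaptive quantum algorithms with unlimited memory. We also use the purification method of channel estimation [11,12] and quantum U-statistics [13].

Section II reviews the setting and states the results. Section III constructs the hard data sets. Section IV proves the lower bounds, and Sec. V gives the algorithms. Section VI discusses the consequences and the remaining gap.

## II. A REVIEW OF GPR WITH COHERENT STATES

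The training set consists of inputs $x_1,\dots,x_M\in\mathbb R^N$ and outputs $y\in[-1,1]^M$. For a test input $x_*$, let
$$K_{ij}=e^{-|x_i-x_j|^2/2},\qquad (k_*)_i=e^{-|x_i-x_*|^2/2},\qquad A=K+\sigma^2I .$$
The mean and variance predictors are
$$\bar f_*=k_*^TA^{-1}y,\qquad V_*=1-k_*^TA^{-1}k_*\in[0,1].\tag{1}$$
Throughout, $\sigma>0$ is fixed, implied constants may depend on it, and $M$ is sufficiently large. Since $K$ has unit diagonal, $\|K\|\le\kappa$.

The encoding of Ref. [3] is $U_X|i\rangle|0\rangle=|i\rangle|\varphi_{x_i}\rangle$, where $|\varphi_x\rangle$ is the $N$-mode coherent state of amplitude $x$. We take these states to be exact, so that $\langle\varphi_{x_j}|\varphi_{x_i}\rangle=K_{ij}$. Applying $U_X$ and discarding the second register gives the channel
$$\mathcal E_K(\omega)=\sum_{i,j}K_{ij}P_i\,\omega P_j,\qquad P_i=|i\rangle\langle i|.\tag{2}$$
On the uniform superposition, the state before discarding is $|\Psi\rangle=M^{-1/2}\sum_i|i\rangle|\varphi_{x_i}\rangle$, and the state afterwards is $\rho=K/M$.

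Every algorithm below receives $x_*$, $y$, and the exact vector $k_*$ for free. It must succeed with probability at least $2/3$, errors are additive, and costs are worst case. A *discarding algorithm* makes calls to $\mathcal E_K$, with arbitrary quantum operations and memory between calls. A *copy algorithm* receives only copies of $\rho$ and is a special case. The algorithm of Ref. [3] is a copy algorithm, because its only other uses of the data concern $k_*$ and $y$.

**Theorem 1.** For every integer $2\le d\le\ln M$, there is a family of data sets with $\kappa=O(d^6)$ and $N=O(d^{12}\ln^3M)$ on which estimating $V_*$ to error $1/20$ requires

(a) $\Omega(M^{2-1/d}/d^5)$ copies for any copy algorithm;

(b) $\Omega(M^{3/2-1/(2d)}/d^9)$ calls for any discarding algorithm.

**Theorem 2.** On data sets with $\kappa\le3/2$ and $N=O(\ln^3M)$, a discarding algorithm needs $\Omega(M^2/\varepsilon^2)$ calls to estimate $\bar f_*$ to error $\varepsilon\le1$. For $\varepsilon$ below a constant, it needs $\Omega(M/\varepsilon^2)$ calls to estimate $V_*$.

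**Theorem 3.** For every data set and every error $\varepsilon\le1$, $O(M^2/\varepsilon^2)$ copies of $\rho$ suffice for $\bar f_*$, and $O(M^2+M/\varepsilon^2)$ copies suffice for $V_*$. If $\varepsilon$ is constant and $\kappa$ is at most a known constant, then $O(M^{2-1/D})$ copies suffice for $V_*$, for some constant $D$.

**Theorem 4.** Given an upper bound $\kappa$ on the condition number, $O(M\kappa^2(N+\ln M)\ln M/\varepsilon^2)$ copies of $|\Psi\rangle$ suffice to estimate $V_*$ to error $\varepsilon\le1$.

Table I collects these bounds, with $d=\lfloor\ln M\rfloor$ in Theorem 1.

**TABLE I.** Copies or calls at error $1/20$, for sufficiently large polylogarithmic bounds on $N$ and $\kappa$. Tildes hide powers of $\ln M$.

| Predictor | Access | Lower bound | Upper bound |
|---|---|---|---|
| Mean | $\rho$ or $\mathcal E_K$ | $\Omega(M^2)$ | $O(M^2)$ |
| Variance | $\rho$ | $\Omega(M^2/\ln^5M)$ | $O(M^2)$ |
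| Variance | $\mathcal E_K$ | $\tilde\Omega(M^{3/2})$ | $O(M^2)$ |
| Variance | $\Psi$ | not considered | $\tilde O(M)$ |

## III. DATA CONSTRUCTION

The data for Theorem 1 form a chain of layers. The variance depends on one sign $\theta$, which random signs in the interior layers conceal.

For $0<\eta<1$, there are $M$ unit vectors $c_i$ in dimension $O(\eta^{-2}\ln M)$ with $|\langle c_i,c_j\rangle|\le\eta$ for $i\ne j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For a large constant $C_0$, set
$$\tau=1+\sigma^2,\qquad m=2\Big\lfloor\frac{M}{2d+2}\Big\rfloor,\qquad \ell=\tau d(d+1),$$
$$w=\frac{C_0d^6}{M},\qquad \alpha^2=\frac{\ell}{wm},\qquad \eta=\frac1{C_0wM\ln M}.$$
Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. For $\theta=\pm1$, define
$$\psi_0=\frac{\mathbf e_0}{\sqrt d}-\mathbf e_1,\qquad \psi_a=\mathbf e_a-\mathbf e_{a+1}\ \ (0<a<d),\qquad \psi_d=\theta\mathbf e_d-\frac{\mathbf e_0}{\sqrt d}.$$

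Choose disjoint layers $0,\dots,d$ of $m$ indices each, and divide each layer into pairs. The two indices of a pair receive opposite signs $z_i=\pm1$. These signs are fixed in layers $0$ and $d$. In the other layers, each pair is oriented independently and uniformly at random. Put $\xi_i=\alpha z_i\psi_a$ for $i$ in layer $a$, and $\xi_i=0$ for the indices left over. The inputs are
$$x_i=(R_ic_i,\ \xi_i),\qquad R_i^2=\ln(1/w)-|\xi_i|^2,\qquad x_*=(0,\mathbf e_0).$$
Since $|x_i|^2=\ln(1/w)$, we have, for $i\ne j$,
$$K_{ij}=w\,e^{R_iR_j\langle c_i,c_j\rangle+\langle\xi_i,\xi_j\rangle},\qquad (k_*)_i=\sqrt{w/e}\;e^{\langle\xi_i,\mathbf e_0\rangle}.\tag{3}$$
Neither $R_i$ nor $k_*$ depends on $\theta$ or on the random signs. We fix any $y$ independent of them.

**Lemma 1.** If $C_0$ is large enough, all these data sets satisfy $K\succeq\frac34I$, $\kappa=O(d^6)$, and $K_{ij}\le2w$ for $i\neq j$. An estimate of $V_*$ to error $1/20$ determines $\theta$.

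*Proof.* In the error terms, implied constants do not depend on $C_0$. Let $\Xi$ have rows $\sqrt w\,(1,\xi_i)$. We have $R_iR_j\eta\le1/(C_0wM)$ and $w\alpha^4=O(1/(C_0M))$. Expanding Eq. (3) entry by entry gives
$$\|K-I-\Xi\Xi^T\|=O(C_0^{-1})+o(1),\qquad \|k_*-e^{-1/2}\Xi(1,\mathbf e_0)^T\|=O(C_0^{-1/2}).\tag{4}$$
Together with $\|\Xi\|^2\le2wM$ and Eq. (3), this proves the claims about $K$.

The quantity $(k_*^TA^{-1}k_*)^{1/2}$ is at most one. Replacing $K$ by its approximation changes it by a factor $1+O(C_0^{-1})+o(1)$, and then replacing $k_*$ changes it by $O(C_0^{-1/2})$. Since $\sum_i\xi_i=0$,
$$\Xi^T\Xi=(wM)\oplus C,\qquad C=\ell\sum_{a=0}^d\psi_a\psi_a^T .$$
Therefore
$$V_*=1-\frac1e\Big(1+\frac{wM}{wM+\tau}\Big)+\frac{J_\theta}{e}+O(C_0^{-1/2})+o(1),\qquad J_\theta=\tau\,\mathbf e_0^T(\tau I+C)^{-1}\mathbf e_0 .$$

For $\theta=1$, the vector $\mathbf e_0+d^{-1/2}\sum_{a\ge1}\mathbf e_a$ lies in the kernel of $C$ and has squared norm $2$. Hence $J_1\ge1/2$. For $\theta=-1$, we have $\psi_0+\dots+\psi_{d-1}-\psi_d=2\mathbf e_0/\sqrt d$. The Cauchy–Schwarz inequality gives $C\succeq4\tau\,\mathbf e_0\mathbf e_0^T$, so $J_{-1}\le1/5$. The main terms of $V_*$ thus differ by at least $0.3/e>0.11$. It suffices to make the error terms smaller than $0.004$. ∎

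We now fix $C_0$ and record how $K$ depends on the signs. Let $E$ be the set of ordered pairs $(i,j)$, $i\neq j$, whose indices lie in equal or consecutive layers. We call these pairs edges. Set $b_{ij}=\theta z_iz_j$ on edges between layers $d-1$ and $d$, and $b_{ij}=z_iz_j$ on all other edges.

The matrix $G=2K-I$ has unit diagonal and satisfies $G\succeq\frac12I$. Using $e^{bt}=\cosh t+b\sinh t$ for $b=\pm1$, and $|\langle\xi_i,\xi_j\rangle|\le2\alpha^2$, we obtain
$$G_{ij}=G^0_{ij}+\beta_{ij}b_{ij},\qquad |\beta_{ij}|\le\beta:=6w\alpha^2=6\ell/m\qquad ((i,j)\in E).\tag{5}$$
The coefficients $G^0_{ij}$ and $\beta_{ij}$, and all entries outside $E$, are the same throughout the family. Equation (5) defines a matrix $G(b)$ for every $b\in\{\pm1\}^E$, not necessarily symmetric. We call $b$ *valid* if it comes from one of the data sets.

## IV. LOWER BOUNDS FOR GPR

### A. Comparing two kernels

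The following lemma is an explicit instance of the purification method [11,12].

**Lemma 2.** Let $G_\pm\succeq\frac12I$ be real symmetric matrices with unit diagonal. Suppose $G_+-G_-=Z+Z^T$, where $Z$ is real and each of its columns has squared norm at most $\gamma\le1/(4M)$. Then $\mathcal E_{G_\pm}$ have isometric dilations $W_\pm$ with $W_+^\dagger W_-=(1-2\gamma)I$.

*Proof.* Add a nonnegative diagonal matrix to $Z^TZ$ to obtain $B$ with all diagonal entries $\gamma$. Then $\|B\|\le\operatorname{tr}B\le1/4$. With $\bar G=(G_++G_-)/2$,
$$\begin{pmatrix}\bar G-B&Z/2\\ Z^T/2&B\end{pmatrix}\succeq\begin{pmatrix}I/4&Z/2\\ Z^T/2&Z^TZ\end{pmatrix}\succeq0 .$$
The left side is therefore the Gram matrix of real vectors $a_1,\dots,a_M,a_1',\dots,a_M'$. The vectors $a_i\pm a_i'$ have Gram matrix $G_\pm$, and $\langle a_i+a_i',a_i-a_i'\rangle=1-2\gamma$. Take $W_\pm=\sum_iP_i\otimes|a_i\pm a_i'\rangle$. ∎

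From now on, all operations of the algorithm are purified. Each call multiplies the overlap of the two runs by $1-2\gamma$, and the other operations preserve it. After $n$ calls, the acceptance probabilities differ by at most
$$\sqrt{1-(1-2\gamma)^{2n}}\le2\sqrt{n\gamma}.\tag{6}$$

*Proof of Theorem 2.* Put $R^2=\ln(8M)$, and take unit vectors with $|\langle c_i,c_j\rangle|\le1/(10R^2)$. For $0\le t\le1/10$, let
$$x_i=(\sqrt{R^2-t}\;c_i,\ \sqrt t),\qquad x_*=0,\qquad y=\mathbf 1 .$$
Then $k_*=(8M)^{-1/2}\mathbf 1$ for every $t$, and $(K_t)_{ij}=\exp[-(R^2-t)(1-\langle c_i,c_j\rangle)]$. For $i\ne j$,
$$(K_t)_{ij}\le\frac1{5M},\qquad \frac{t}{18M}\le(K_t-K_0)_{ij}\le\frac t{3M}.$$
Thus $K_t$ has spectrum in $[4/5,6/5]$. By the Neumann series, every entry of $A_t^{-1}\mathbf 1$ is at least $3/(4\tau)$. Hence
$$\mathbf 1^T(A_0^{-1}-A_t^{-1})\mathbf 1=(A_0^{-1}\mathbf 1)^T(K_t-K_0)(A_t^{-1}\mathbf 1)=\Omega(Mt).$$
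The two means differ by $\Omega(t\sqrt M)$, and the two variances differ by $\Omega(t)$. Apply Eq. (6) with $Z=(K_t-K_0)/2$ and $\gamma=t^2/M$. Distinguishing the data sets requires $n\ge M/(36t^2)$. Choose $t=\Theta(\varepsilon/\sqrt M)$ for the mean and $t=\Theta(\varepsilon)$ for the variance. ∎

The mean in this example is of order $\sqrt M$, so its hardness comes from high relative precision. Theorem 1 concerns a number in $[0,1]$ at constant error and needs a different argument.

### B. A conservation law for adaptive calls

Return to the data of Sec. III, and fix a discarding algorithm that tries to decide $\theta$. Set
$$\mu=8\beta^2,\qquad s=\Big\lfloor\frac{(10^4M)^{-1/d}}{12m\mu}\Big\rfloor=\Theta\Big(\frac{M^{1-1/d}}{d^5}\Big).\tag{7}$$
Uniformly in $d$, we have $\mu M\to0$, $s\le M$, and $M2^{-s}\to0$.

Since $\mathcal E_K=\frac12\mathcal E_I+\frac12\mathcal E_G$, a call can be answered by tossing a hidden fair coin. On heads, the index is *inspected*: it is measured, and the outcome is withheld from the algorithm. On tails, $\mathcal E_G$ is applied.

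We define a *truncated process* as follows. An index is *retired* once it has been the outcome of $s$ inspections. On tails, the process uses $G^H$ in place of $G$, where $H$ is the current set of retired indices and $G^H$ has its off-diagonal entries in the rows and columns of $H$ set to zero. For valid $b$, we still have $G(b)^H\succeq\frac12I$.

Let $F(b)$ be the acceptance probability in the truncated process. For invalid $b$, compose the same linear maps, using Eq. (2) with $G(b)^H$, and take the real part. Write $b^U$ for $b$ with the signs in $U\subseteq E$ reversed, and put
$$D_SF(b)=2^{-|S|}\sum_{U\subseteq S}(-1)^{|U|}F(b^U).$$
For $S\subseteq E$, let $S_i$ denote its edges with first index $i$.

**Lemma 3.** For valid $b$ and all real coefficients $c_S$,
$$\Big|\sum_{S\subseteq E}c_SD_SF(b)\Big|^2\le\sum_{S\subseteq E}c_S^2\prod_i\big(\mu\max\{s,|S_i|\}\big)^{|S_i|}.\tag{8}$$

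*Proof.* The proof has three steps.

*Step 1. Representing sign changes on the ket.* For each $H$, choose real vectors $\phi_i$ with Gram matrix $G(b)^H$. Their dual basis $\phi_j^\vee$ has Gram matrix at most $2I$. For $i\notin H$, consider the vectors
$$-2\beta_{ij}b_{ij}\,\mathbb 1[j\notin H]\,\phi_j^\vee,\qquad (i,j)\in E_i .$$
Their Gram matrix is at most $\mu I$. Adding components orthogonal to all the $\phi_j$, we turn them into mutually orthogonal vectors $v_{ij}$ of squared norm $\mu$. Define
$$\phi_i(U)=\phi_i+\sum_{(i,j)\in U_i}v_{ij}\quad(i\notin H),\qquad \phi_i(U)=\phi_i\quad(i\in H).$$
Then $\langle\phi_j,\phi_i(U)\rangle=G(b^U)^H_{ij}$. Since $v_{ij}\perp\phi_i$, we also have, for $i\notin H$,
$$\langle\phi_i(U'),\phi_i(U)\rangle=1+\mu t_i,\qquad t_i=|U_i\cap U_i'|.\tag{9}$$

Let $h$ be the history of coins and inspection outcomes. Run the purified algorithm, applying $P_i/\sqrt2$ at an inspection with outcome $i$, and $2^{-1/2}\sum_iP_i\otimes|\phi_i(U)\rangle$ on tails. Call the resulting vector $\Phi_h(U)$, and put $\Phi(U)=\bigoplus_h\Phi_h(U)$. With $\Pi$ the accepting projector,
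$$\|\Phi(\emptyset)\|=1,\qquad F(b^U)=\operatorname{Re}\langle\Phi(\emptyset),\Pi\,\Phi(U)\rangle.\tag{10}$$

*Step 2. The conservation law.* Let $r_i(h)\in\{0,\dots,s\}$ be the number of inspections left before $i$ retires. At every stage,
$$\sum_h\langle\Phi_h(U'),\Phi_h(U)\rangle\prod_i(1-\mu t_i)^{-r_i(h)}=\prod_i(1-\mu t_i)^{-s}.\tag{11}$$
This holds initially, and the algorithm's own operations preserve each term. At a call, split each inner product according to the projectors $P_i$. A part with $i\in H$ is unchanged in total. For $i\notin H$, an inspection lowers $r_i$ by one, while tails contributes the factor in Eq. (9). This part is therefore multiplied by
$$\tfrac12(1-\mu t_i)+\tfrac12(1+\mu t_i)=1,$$
which proves Eq. (11).

Each $t_i$ is a positive semidefinite kernel in $(U,U')$. So is $\prod_i(1-\mu t_i)^{-r_i}-1$, because it is a convergent power series in the $t_i$ with nonnegative coefficients. The Schur product theorem and Eq. (11) give the matrix inequality
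$$\big[\langle\Phi(U'),\Phi(U)\rangle\big]_{U',U}\preceq\Big[\prod_ig(t_i)\Big]_{U',U},\qquad g(t)=(1-\mu t)^{-s}.\tag{12}$$

*Step 3. Taking differences.* Let $g_k$ be the $k$th forward difference of $g$ at zero. Newton's formula gives
$$\prod_ig(t_i)=\sum_{T\subseteq U\cap U'}\prod_ig_{|T_i|}.$$
Also, $\sum_{U:\,T\subseteq U\subseteq S}(-1)^{|U|}$ equals $(-1)^{|S|}$ if $T=S$ and zero otherwise. By Eqs. (10) and (12), the left side of Eq. (8) is therefore at most $\sum_Sc_S^24^{-|S|}\prod_ig_{|S_i|}$. For $1\le k\le M$, the mean value theorem for finite differences gives
$$0\le g_k\le\mu^k\,s(s+1)\cdots(s+k-1)\,(1-\mu k)^{-s-k}\le\big(4\mu\max\{s,k\}\big)^k,$$
where we used $(1-\mu k)^{-s-k}\le e^{4\mu Mk}\le2^k$. Since $g_0=1$, Eq. (8) follows. ∎

### C. Percolation analysis

Write $\mathbb E_\pm$ for the average over the random signs when $\theta=\pm1$.

**Lemma 4.** For any number of calls, $|\mathbb E_+F-\mathbb E_-F|\le0.03$.

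*Proof.* Declare each edge open independently with probability $q$, where $q/(1-q)=\mu s$. Let $\chi_{ij}$ be the indicator that $(i,j)$ is open, and put $\zeta_{ij}=\chi_{ij}/q-1$. Then
$$\mathbb E\zeta_{ij}=0,\qquad \mathbb E\zeta_{ij}^2=\frac1{\mu s},\qquad \mathbb E|\zeta_{ij}|\le2 .$$
A set as a subscript on $b$, $\chi$, or $\zeta$ denotes the product over that set. Expand $F(b)=\sum_T\hat F(T)b_T$, so that $D_SF(b)=\sum_{T\supseteq S}\hat F(T)b_T$. Define
$$\tilde F(b,\chi)=\sum_T\hat F(T)\,b_T\chi_T\,q^{-|T|}=\sum_S\zeta_S\,D_SF(b).$$
Its average over $\chi$ is $F(b)$, and it depends on $b$ only through the open edges.

Identify the two indices of each pair and ignore edge directions. Let $\mathcal C$ be the event that an open path joins layer $0$ to layer $d$. Such a path can be taken self-avoiding and has at least $d$ edges. Each pair meets at most $12m$ edges, so Eq. (7) gives
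$$\Pr[\mathcal C]\le M(12mq)^d\le10^{-4}.$$

Suppose $\mathcal C$ fails. Reverse $\theta$, and reverse every interior pair connected to layer $d$ by open edges. This preserves the distribution of the random signs. It also preserves $b_{ij}$ on every open edge. Indeed, on an open edge between layers $d-1$ and $d$, both $\theta$ and one endpoint change sign. On any other open edge, both endpoints change or neither does. Thus $\mathbb E_+\tilde F=\mathbb E_-\tilde F$ for each $\chi\notin\mathcal C$, and
$$|\mathbb E_+F-\mathbb E_-F|\le2\max_{b\text{ valid}}\Big|\sum_Sc_SD_SF(b)\Big|,\qquad c_S=\mathbb E[\mathbb 1_{\mathcal C}\,\zeta_S].$$

We bound the right side using Eq. (8). By Parseval's identity, the sets with all $|S_i|\le s$ contribute at most
$$\sum_Sc_S^2(\mu s)^{|S|}=\Pr[\mathcal C].$$
For the other sets, fix the nonempty set $\mathcal I=\{i:|S_i|>s\}$ and $T=\bigcup_{i\in\mathcal I}S_i$. Averaging $\mathbb 1_{\mathcal C}\zeta_T$ over the edges with first index in $\mathcal I$ gives a function bounded by $2^{|T|}$. Parseval's identity on the remaining edges then gives $\sum_{S'}c_{T\cup S'}^2(\mu s)^{|S'|}\le4^{|T|}$. Summing over $\mathcal I$ and $T$, these sets contribute at most
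$$\Big(1+\sum_{k>s}\binom Mk(4\mu k)^k\Big)^M-1\le(1+2^{-s})^M-1=o(1),$$
because $\binom Mk(4\mu k)^k\le(4e\mu M)^k\le2^{-k}$. The difference is therefore at most $2\sqrt{10^{-4}+o(1)}\le0.03$. ∎

### D. Truncation error analysis

*Proof of Theorem 1.* By Lemma 1, a successful estimator gives a test whose average acceptance probabilities for $\theta=\pm1$ differ by at least $1/3$. By Lemma 4, this is impossible if truncation changes the acceptance probability by at most $0.08$ on every valid instance.

(a) Suppose a copy algorithm uses $n\le Ms/3$ copies. Each call produces an inspection with outcome $i$ with probability $1/(2M)$, independently of the other calls. The true and truncated processes agree unless some index retires. This has probability at most
$$M\binom ns(2M)^{-s}\le M(e/6)^s=o(1).$$
Hence a successful algorithm needs $n>Ms/3=\Omega(M^{2-1/d}/d^5)$.

(b) Suppose a discarding algorithm makes $n\le\sqrt s/(100w)$ calls. In every history, $|H|\le n/s$. Write $G-G^H=Z+Z^T$, where $Z_{ij}=G_{ij}$ for $i\in H$ and $j\notin H$, $Z_{ij}=G_{ij}/2$ for distinct $i,j\in H$, and $Z_{ij}=0$ otherwise. Each column has at most $n/s$ nonzero entries, each at most $4w$. Lemma 2 therefore applies for every $H$ with the same value
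$$\gamma=16w^2n/s\le w/\sqrt s\le1/(4M).$$
Purify both processes, storing the history in orthogonal states. Each call multiplies their overlap by $\frac12+\frac12(1-2\gamma)=1-\gamma$. As in Eq. (6), their acceptance probabilities differ by at most $2\sqrt{n\gamma}\le0.08$. Hence a successful algorithm needs $n>\sqrt s/(100w)=\Omega(M^{3/2-1/(2d)}/d^9)$. ∎

## V. ALGORITHMS FOR GPR

### A. Estimating the predictors from copies of $\rho$

We prove Theorem 3 by estimating $u^TA^{-1}v$, where $u=k_*$ and $v$ is $k_*$ or $y$. We have $u^TA^{-1}u\le1$ and $v^TA^{-1}v\le Y$, where $Y=1$ for the variance and $Y=\max\{1,M/\sigma^2\}$ for the mean.

*Step 1. Polynomial approximation.* Let $\Lambda\le M$ be a known upper bound on $\|K\|$. The choice $\Lambda=M$ is always available. Put
$$L=\Lambda+\sigma^2,\qquad D=\Big\lceil\frac L{\sigma^2}\ln\frac{2\sqrt Y}\varepsilon\Big\rceil,\qquad p(x)=\frac1L\sum_{r=0}^D\Big(\frac{\Lambda-x}{L}\Big)^r .$$
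On $[0,\Lambda]$, the relative error of $p(x)$ as an approximation to $1/(x+\sigma^2)$ is at most $(\Lambda/L)^{D+1}$. Thus $Q(K)=u^Tp(K)v$ is within $\varepsilon/2$ of the target.

Work in a real eigenbasis of $K$, with eigenvalues $\lambda_i$. The part of $Q(K+\Delta)$ of degree $k$ in $\Delta$ is
$$\sum_{\mathbf i=(i_0,\dots,i_k)}a_{\mathbf i}\,\Delta_{i_0i_1}\cdots\Delta_{i_{k-1}i_k},\qquad a_{\mathbf i}=\frac{(-1)^ku_{i_0}v_{i_k}}{L^{k+1}}\sum_{r=k}^Dh_{r-k}\Big(\frac{\Lambda-\lambda_{i_0}}L,\dots,\frac{\Lambda-\lambda_{i_k}}L\Big),$$
where $h_j$ is the complete homogeneous symmetric polynomial. Let $z=(1+k/(D+1))^{-1}$. Multiplying the $r$th term by $z^{r-D}\ge1$ and extending the sum to infinity gives
$$|a_{\mathbf i}|\le e^k|u_{i_0}v_{i_k}|\prod_{j=0}^k\frac1{\lambda_{i_j}+\sigma^2+\delta_k},\qquad \delta_k=\frac{kL}{D+1}.\tag{13}$$

*Step 2. The measurement.* Let $n\ge2D$. Let $\bar S_k$ be the average, over permutations of the $k$ tensor factors, of
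$$S_k=M^k\sum_{\mathbf i}a_{\mathbf i}\,|i_1,\dots,i_k\rangle\langle i_0,\dots,i_{k-1}| .$$
Apply the map $X\mapsto X-\operatorname{tr}(\rho X)I$ to every factor of $\bar S_k$ to obtain $\tilde S_k$, and put
$$T=Q(K)I+\sum_{k=1}^D\binom nk^{-1}\sum_{J\subseteq[n],\,|J|=k}(\tilde S_k)_J .\tag{14}$$
Taylor's formula gives $\operatorname{tr}(T\omega^{\otimes n})=Q(M\omega)$ for every matrix $\omega$ of unit trace. Such tensor powers span the permutation-invariant operators. This identity therefore determines $T$, which consequently does not depend on the unknown $K$. The algorithm measures $(T+T^\dagger)/2$, whose expectation is $Q(K)$.

*Step 3. Error analysis.* Use the seminorm $\|X\|_\rho^2=\operatorname{tr}(X\rho^{\otimes k}X^\dagger)$ on $k$ copies. The centering map is an orthogonal projection, and the terms of Eq. (14) are mutually orthogonal, as in the Hoeffding decomposition [13]. Hence
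$$\|T-Q(K)I\|_\rho^2\le\sum_{k=1}^D\binom nk^{-1}\|\bar S_k\|_\rho^2 .$$

Regard $\mathbf i$ as a walk of $k$ directed steps, and let $\nu(\mathbf i)$ count the permutations of these steps that again form a walk. Only such permutations contribute to $\|\bar S_k\|_\rho^2$, and they preserve $\prod_{j<k}\lambda_{i_j}$. Using $2|a_{\mathbf i}a_{\mathbf i'}|\le a_{\mathbf i}^2+a_{\mathbf i'}^2$, we get
$$\|\bar S_k\|_\rho^2\le\frac{M^k}{k!}\sum_{\mathbf i}\nu(\mathbf i)\,a_{\mathbf i}^2\prod_{j<k}\lambda_{i_j}.$$
A reordered walk is determined by its starting vertex and the order of departures from each vertex. Thus $\nu(\mathbf i)\le k\prod_xo_x!$, where $o_x$ counts the occurrences of $x$ among $i_0,\dots,i_{k-1}$. Summing over one index at a time gives, for fixed $i_0$,
$$\sum_{i_1,\dots,i_{k-1}}\prod_xo_x!=(M+1)\cdots(M+k-1).$$

By Eq. (13), each interior vertex contributes at most $1/(\sigma^2+\delta_k)$. Moreover,
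$$\frac{M+k}{\sigma^2+\delta_k}\le M':=\frac M{\sigma^2}+\frac{D+1}L=O\Big(M+\ln\frac{2Y}\varepsilon\Big).$$
The endpoints contribute at most $(u^TKA^{-2}u)(v^TA^{-2}v)\le Y/\sigma^2$. The same bounds hold for $T^\dagger$, which corresponds to exchanging $u$ and $v$. Since $k!\binom nk\ge(n/2)^k$, $k\le2^k$, and $4e^2<30$, the variance of the measurement is at most
$$\frac{30MY}{\sigma^2n}\sum_{k=0}^{D-1}\Big(\frac{30MM'}{n}\Big)^k.\tag{15}$$

A sufficiently large multiple of $M^2+MY/\varepsilon^2$ satisfies $n\ge2D$ and makes Eq. (15) at most $\varepsilon^2/12$. Chebyshev's inequality gives the first two bounds of Theorem 3. If $Y=1$ and $\Lambda,\varepsilon$ are constant, then $D$ is constant, and a sufficiently large multiple of $M^{2-1/D}$ has the same effect. ∎

### B. Keeping the coherent states

To prove Theorem 4, measure the index of each copy of $|\Psi\rangle$, and then the quadrature $(a+a^\dagger)/2$ of each mode. The result is a uniform index $i$ and a sample from $\mathcal N(x_i,I/4)$. By Chernoff and Gaussian tail bounds, for $\delta\le1$, averaging over $O(M(N+\ln M)/\delta^2)$ copies locates every $x_i$ within distance $\delta$ with probability at least $2/3$.

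Let $\hat K$ be the kernel matrix of the estimated points, and assume $\delta\le1/\sqrt{\ln M}$. Each pairwise distance $t$ changes by at most $2\delta$. Apply the mean value theorem to $e^{-t^2/2}$, separately for $t\le2\sqrt{\ln M}$ and $t>2\sqrt{\ln M}$. This gives
$$|\hat K_{ij}-K_{ij}|=O(\delta\sqrt{\ln M})\,(K_{ij}+1/M).$$
Since $K$ is entrywise nonnegative, $\|\hat K-K\|=O(\delta\kappa\sqrt{\ln M})$.

Take $\delta$ to be a small multiple of $\varepsilon/(\kappa\sqrt{\ln M})$, so that this norm is at most $\varepsilon\sigma^2/2$. Then
$$(1-\varepsilon/2)A\preceq\hat K+\sigma^2I\preceq(1+\varepsilon/2)A .$$
Substituting $\hat K$ into Eq. (1) therefore gives $V_*$ to error $\varepsilon$. ∎

## VI. CONCLUSION

At fixed noise and accuracy, prediction from copies of $K/M$ takes $M^2$ copies up to logarithmic factors, even when $N$ and $\kappa$ are polylogarithmic. In that regime, a classical computer can form $K$ and apply conjugate gradients in time $\tilde O(M^2)$. No improvement to the exponentiation, phase estimation, or readout stages of Ref. [3] can therefore give a polynomial worst-case speedup over this baseline.

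The bound also conflicts with the running time stated in Ref. [3]. On the data of Sec. III, its postselection probability is $P_k=\|k_*\|^2/(4M)=\tilde\Theta(1/M)$, so its formula gives $\tilde O(M^{3/2})$ at constant precision. That analysis treats the exponentiated operator as having eigenvalues in $[1/\kappa,1]$, whereas those of $\rho$ are at most $\kappa/M$.

Theorem 4 shows that, for the variance, the partial trace itself costs a factor of nearly $M$ in copies. This depends on the coherent-state structure, since copies of a Haar-random purification can be simulated from copies of $\rho$ [14]. Our lower bounds do not apply to algorithms that access $K$ by uncomputing the coherent states, such as those based on singular value transformation [15].

Two questions remain. Theorem 3 counts copies and does not provide an efficient circuit for its measurement. Also, while the adaptive bound for the mean is tight, the adaptive cost of the variance at constant error is only shown to lie between $\tilde\Omega(M^{3/2})$ and $O(M^2)$. By Lemma 4, an algorithm that improves polynomially on $M^2$ would have to concentrate its calls on some training points.

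---

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, Cambridge, MA, 2006).

[2] Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons, Phys. Rev. A **99**, 052331 (2019).

[3] M.-H. Chen, C.-H. Yu, J.-L. Gao, K. Yu, S. Lin, G.-D. Guo, and J. Li, Phys. Rev. A **106**, 012406 (2022).

[4] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[5] D. Lowe, M. S. Kim, and R. Bondesan, arXiv:2505.22502.

[6] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).

[7] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, and M. J. Kramer, arXiv:2604.15214.

[8] M. Fanizza, R. O'Donnell, and C. Wadhwa, arXiv:2607.29680.

[9] Y. Polyanskiy and Y. Wu, arXiv:1806.04195.

[10] E. Abbe and E. Boix-Adserà, Ann. Appl. Probab. **30**, 1066 (2020).

[11] A. Fujiwara and H. Imai, J. Phys. A: Math. Theor. **41**, 255304 (2008).

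[12] R. Demkowicz-Dobrzański and L. Maccone, Phys. Rev. Lett. **113**, 250801 (2014).

[13] M. Guţă and C. Butucea, J. Math. Phys. **51**, 102202 (2010).

[14] E. Tang, J. Wright, and M. Zhandry, arXiv:2510.07622.

[15] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of the 51st Annual ACM SIGACT Symposium on Theory of Computing* (ACM, New York, 2019), pp. 193–204.
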